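# A short proof of the Emmrich–Schmitt error estimate for discounted problems with piecewise constant controls

Claude

*Autonomous unpublished manuscript*

**Abstract** Discounted optimal control problems with linear dynamics, convex cost, and piecewise constant controls are considered. Emmrich and Schmitt estimated the factor by which one step of their Jacobi-type iteration can multiply the maximum-norm error. A short proof of this estimate is given in their setting: the matrix exponential is bounded, it decays exponentially if the horizon is infinite, and a Hessian bound is fixed for the states generated by a bounded set of controls containing the iterates and the optimum. The resulting factor does not exceed theirs and, for a given Hessian bound, is independent of the time partition.

If this factor is at most one, it also applies to their Gauss–Seidel variant. The estimates they state for that variant are shown to fail in general. Infinite horizons without decay are treated under their integral condition on the Hessian.

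**Keywords** Optimal control, piecewise constant control, iteration, monotonicity, convergence

**MSC (2020)** 49M05, 65K05, 34H05

## 1 Introduction

Discounted control problems in which the control may change only at prescribed times are common in economics. Emmrich and Schmitt [3] proposed solving them by an iteration that requires one scalar equation per time interval. We give a short proof of their main result [3, Theorem 3.1].

Let $N\ge1$ and $0=t_0<t_1<\dots<t_{N+1}=T\le\infty$, and put

$$I_k:=[t_k,t_{k+1}),\qquad \tau_k:=t_{k+1}-t_k,\qquad \tau_{\max}:=\max_k\tau_k .$$

A control $v=(v_0,\dots,v_N)\in\mathbb R^{N+1}$ is identified with the step function equal to $v_k$ on $I_k$, and $|v|_\infty:=\max_k|v_k|$. Given $A\in\mathbb R^{d\times d}$ and $\boldsymbol a,\boldsymbol b,\boldsymbol x_0\in\mathbb R^d$, its state is

$$\boldsymbol x_v(t):=\mathrm e^{tA}\boldsymbol x_0+\int_0^t\mathrm e^{(t-s)A}\big(\boldsymbol a\,v(s)+\boldsymbol b\big)\,ds. \tag{1.1}$$

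For $\xi\in\mathbb R$, we write $\boldsymbol\phi(\cdot\,;s,\boldsymbol y,\xi)$ for the solution of $\dot{\boldsymbol\phi}=A\boldsymbol\phi+\boldsymbol a\xi+\boldsymbol b$ with $\boldsymbol\phi(s)=\boldsymbol y$.

**Problem 1.1** *Let $\alpha,r>0$, and let $z\in C^2(\mathbb R^d)$ be convex. Find the minimiser $u^*\in\mathbb R^{N+1}$ of*

$$J(v):=\int_0^T\mathrm e^{-rt}\Big(\frac\alpha2\,v(t)^2+z(\boldsymbol x_v(t))\Big)\,dt .$$

The gradient $\mathrm Dz$ is a row vector, and $\|\cdot\|$ is the Euclidean or spectral norm. The assumptions are those of [3]:

- **(A1)** $\|\mathrm e^{tA}\|\le c\,\mathrm e^{-\lambda t}$ for all $t\ge0$, where $c\ge1$ and $\lambda\ge0$.
- **(A2)** For each $R>0$, the number $\kappa(R)>0$ bounds $\|\mathrm D^2z(\boldsymbol x)\|$ for $\|\boldsymbol x\|\le R$.
- **(A3)** $\lambda>0$ or $T<\infty$.

To describe the iteration, set

$$\omega_k:=\int_{I_k}\mathrm e^{-rs}\,ds,\qquad \boldsymbol h_k(t):=\int_{I_k\cap[0,t]}\mathrm e^{(t-s)A}\boldsymbol a\,ds .$$

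The Lagrange multipliers belonging to $v$ are given by $\boldsymbol p_N=0$ and

$$\boldsymbol p_{j-1}^{\mathsf T}=\int_{I_j}\mathrm e^{-rt}\,\mathrm Dz(\boldsymbol x_v(t))\,\mathrm e^{(t-t_j)A}\,dt+\boldsymbol p_j^{\mathsf T}\mathrm e^{\tau_jA},\qquad j=N,\dots,1. \tag{1.2}$$

The updated control value $S_k(v)$ is the zero $\xi$ of

$$F_k(v,\xi):=\alpha\omega_k\xi+\int_{I_k}\mathrm e^{-rt}\,\mathrm Dz\big(\boldsymbol\phi(t;t_k,\boldsymbol x_v(t_k),\xi)\big)\,\boldsymbol h_k(t)\,dt+\boldsymbol p_k^{\mathsf T}\boldsymbol h_k(t_{k+1}). \tag{1.3}$$

Terms containing $\boldsymbol p_N$ are read as zero. Starting from any $u^{(0)}$, the two methods of [3, (1.13)–(1.17)] proceed as follows for $\ell=0,1,\dots$ and $k=0,\dots,N$.

**Algorithm 1.1** (Jacobi type) $\quad u_k^{(\ell+1)}:=S_k(u^{(\ell)})$.

**Algorithm 1.2** (Gauss–Seidel type) $\quad u_k^{(\ell+1)}:=S_k\big(u_0^{(\ell+1)},\dots,u_{k-1}^{(\ell+1)},u_k^{(\ell)},\dots,u_N^{(\ell)}\big)$.

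The main theorem of [3] asserts that, under (A1)–(A3), Algorithm 1.1 satisfies

$$|u^{(\ell+1)}-u^*|_\infty\le\rho\,|u^{(\ell)}-u^*|_\infty,\qquad \ell=0,1,\dots, \tag{1.4}$$

where

$$\rho=\frac{c^3\kappa\|\boldsymbol a\|^2t_N}{\alpha r}\Big(1-\frac{r\tau_{\max}}{\mathrm e^{r\tau_{\max}}-1}\Big)+\frac{c^{N+2}\kappa\|\boldsymbol a\|^2}{\alpha r^2}(1+rT)(1-\mathrm e^{-rT})\quad\text{if }\lambda=0, \tag{1.5}$$

$$\rho=\frac{c^3\kappa\|\boldsymbol a\|^2}{4\alpha\lambda^2}(1-\mathrm e^{-\lambda t_N})+\frac{c^{N+2}\kappa\|\boldsymbol a\|^2}{\alpha r\lambda}(1-\mathrm e^{-rT})\quad\text{if }\lambda>0. \tag{1.6}$$

Here $\kappa=\kappa(R)$, with $R$ determined by a bound on the controls (cf. Section 2).

The proof in [3] estimates the Jacobian of the update. It applies the implicit function theorem, differentiates the state and multiplier recursions with respect to every control value, and solves the resulting recursive inequalities separately for $\lambda=0$ and $\lambda>0$. We instead insert the optimal value $u_k^*$ into the scalar equation. Monotonicity bounds the error by the residual, and the residual is a single integral. No derivative of the update and no recursive inequality is needed, and one computation covers all $\lambda\ge0$.

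The ingredients are familiar. Related convergence proofs based on Lipschitz bounds exist for the forward–backward sweep (cf. [4], [5]). The closest is that of Smith and Bullo [5, Theorem 9], who multiply bounds for the state, the adjoint, and the minimiser of the Hamiltonian. Our estimate has the same product structure. Their theorem concerns pointwise updates for strongly contracting systems on a finite horizon, and does not cover (1.3). The optimality condition in Proposition 2.1 is an elementary case of the averaged condition of sampled-data control (cf. [2]). The passage from Jacobi to Gauss–Seidel is the standard one for the maximum norm (cf. [1]). Everything we use is proved below.

## 2 Bounds on the states and solvability of the update

In Sections 2 and 3, we assume (A1)–(A3) and write

$$E(\mu):=\int_0^T\mathrm e^{-\mu t}\,dt .$$

Thus $E(\lambda)<\infty$. From (1.1) and (A1), we obtain

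$$\|\boldsymbol x_v(t)-\boldsymbol x_w(t)\|\le c\|\boldsymbol a\|E(\lambda)\,|v-w|_\infty . \tag{2.1}$$

In the same way, $|v|_\infty\le M$ implies $\|\boldsymbol x_v(t)\|\le R$ whenever

$$R\ge c\|\boldsymbol x_0\|+c\,(M\|\boldsymbol a\|+\|\boldsymbol b\|)\,E(\lambda). \tag{2.2}$$

The radii chosen in [3, (2.1), (2.2)] satisfy this condition, since $E(0)=T$ and $E(\lambda)\le(N+1)\min(1/\lambda,\tau_{\max})$ for $\lambda>0$. Hence the value of $\kappa$ used there is admissible below.

By (1.1), replacing the entry $v_k$ by $\xi$ changes the state by $(\xi-v_k)\boldsymbol h_k$. For fixed $k$, let $\boldsymbol y_{v,\xi}$ be this modified state on $I_k$ and the original state elsewhere:

$$\boldsymbol y_{v,\xi}(t):=\begin{cases}\boldsymbol x_v(t)+(\xi-v_k)\boldsymbol h_k(t),&t\in I_k,\\ \boldsymbol x_v(t),&t\notin I_k.\end{cases}$$

**Proposition 2.1** *For all $v$, $\xi$, and $k$,*

$$F_k(v,\xi)=\alpha\omega_k\xi+\int_0^T\mathrm e^{-rt}\,\mathrm Dz(\boldsymbol y_{v,\xi}(t))\,\boldsymbol h_k(t)\,dt. \tag{2.3}$$

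*The function $F_k(v,\cdot)$ has exactly one zero $S_k(v)$, and*

$$\alpha\omega_k\,|S_k(v)-\xi|\le|F_k(v,\xi)|. \tag{2.4}$$

*Problem 1.1 has a unique solution $u^*$, which is the only fixed point of $S=(S_0,\dots,S_N)$.*

**Proof** The solution of (1.2) is

$$\boldsymbol p_k^{\mathsf T}=\int_{t_{k+1}}^T\mathrm e^{-rt}\,\mathrm Dz(\boldsymbol x_v(t))\,\mathrm e^{(t-t_{k+1})A}\,dt,$$

as substitution shows. Insert this into (1.3). We have $\boldsymbol h_k(t)=0$ for $t\le t_k$ and $\boldsymbol h_k(t)=\mathrm e^{(t-t_{k+1})A}\boldsymbol h_k(t_{k+1})$ for $t\ge t_{k+1}$. On $I_k$, we have $\boldsymbol\phi(t;t_k,\boldsymbol x_v(t_k),\xi)=\boldsymbol y_{v,\xi}(t)$. This gives (2.3).

Since the states and $\boldsymbol h_k$ are bounded for bounded controls, dominated convergence shows that $F_k(v,\cdot)$ is continuous and that $\partial J/\partial v_k=F_k(v,v_k)$. By the convexity of $z$, the integrand in (2.3) is nondecreasing in $\xi$. So all difference quotients of $F_k(v,\cdot)$ are at least $\alpha\omega_k>0$, which yields the unique zero and (2.4).

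Finally, $S(v)=v$ is equivalent to $\mathrm DJ(v)=0$. As $J$ is strongly convex, this holds exactly at its unique minimiser. #

## 3 Convergence

**Theorem 3.1** *Assume (A1)–(A3). Let $M$ bound $u^*$ and the iterates of Algorithm 1.1 in the maximum norm, let $R$ satisfy (2.2), and put $\kappa=\kappa(R)$. Then (1.4) holds with the factor*

$$\rho_0:=\frac{c^2\kappa\|\boldsymbol a\|^2}{\alpha}\,E(\lambda)\,E(r+\lambda). \tag{3.1}$$

*This factor is at most (1.5) if $\lambda=0$, and at most (1.6) if $\lambda>0$.*

**Proof** Exchanging the order of integration gives

$$\int_0^T\mathrm e^{-rt}\|\boldsymbol h_k(t)\|\,dt\le c\|\boldsymbol a\|\int_{I_k}\mathrm e^{-rs}\int_s^T\mathrm e^{-(r+\lambda)(t-s)}\,dt\,ds\le c\|\boldsymbol a\|E(r+\lambda)\,\omega_k .$$

Let $v$, $w$, and $\xi:=S_k(w)$ be bounded by $M$. At each time $t$, the points $\boldsymbol y_{v,\xi}(t)$ and $\boldsymbol y_{w,\xi}(t)$ are the states of $v$ and $w$, with both $k$-th entries replaced by $\xi$ if $t\in I_k$. They therefore lie in the ball of radius $R$, on which $\mathrm Dz$ is $\kappa$-Lipschitz, and their distance is at most the right-hand side of (2.1). Since $F_k(w,\xi)=0$, we find from (2.4) and (2.3)

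$$\begin{aligned}\alpha\omega_k\,|S_k(v)-S_k(w)|&\le|F_k(v,\xi)-F_k(w,\xi)|\\&\le\kappa\cdot c\|\boldsymbol a\|E(\lambda)\,|v-w|_\infty\cdot c\|\boldsymbol a\|E(r+\lambda)\,\omega_k .\end{aligned}$$

The weight $\omega_k$ cancels, leaving

$$|S_k(v)-S_k(w)|\le\rho_0\,|v-w|_\infty. \tag{3.2}$$

The choice $v=u^{(\ell)}$, $w=u^*=S(u^*)$ proves (1.4) with the factor $\rho_0$.

For the comparison, note that $c^2\le c^{N+2}$ and $E(r+\lambda)\le(1-\mathrm e^{-rT})/r$. Moreover, $E(0)=T\le(1+rT)/r$, and $E(\lambda)\le1/\lambda$ for $\lambda>0$. Thus $\rho_0$ is at most the second summand in (1.5) or (1.6), and the first summand is nonnegative. #

This completes the proof of the main theorem of [3], including the case $\lambda>0$, $T=\infty$.

**Remark 3.1** The bound $M$ serves only to specify $\kappa$, as in [3, Section 2]. Including $u^*$ in it agrees with [3], where the Hessian bound is applied along the segment from $u^{(\ell)}$ to $u^*$. One may enforce the bound on the iterates by projecting each new value onto $[-M,M]$, since this does not increase its distance from $u_k^*$.

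If $\rho_0<1$, the iteration converges linearly. In that case it even suffices that $M$ bounds the unprojected iterates: by (3.2), they form a Cauchy sequence whose limit is a fixed point of $S$, so $|u^*|_\infty\le M$ follows.

**Theorem 3.2** *Let the hypotheses of Theorem 3.1 hold for the iterates of Algorithm 1.2, and suppose that $\rho_0\le1$. Then these iterates satisfy (1.4) with the factor $\rho_0$.*

**Proof** Put $\varepsilon:=|u^{(\ell)}-u^*|_\infty$. If the new entries with index less than $k$ have error at most $\rho_0\varepsilon\le\varepsilon$, the argument of $S_k$ lies within $\varepsilon$ of $u^*$. Then (3.2) with $w=u^*$ gives $|u_k^{(\ell+1)}-u_k^*|\le\rho_0\varepsilon$. The assertion follows by induction on $k$. #

**Remark 3.2** For Algorithm 1.2, [3, Theorem 3.2] states (1.4) with the factor

$$\rho'=\frac{c^{N+2}\kappa\|\boldsymbol a\|^2}{\alpha}\cdot\begin{cases}r^{-2}\big(1+r\tau_{\max}-(1+rT)\mathrm e^{-rT}\big),&\lambda=0,\\ (r\lambda)^{-1}(1-\mathrm e^{-rT}),&\lambda>0.\end{cases} \tag{3.3}$$

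For $\lambda>0$ we have $\rho_0\le\rho'$, so Theorem 3.2 recovers this statement whenever $\rho'\le1$. It can fail for $\lambda=0$, and also for $\lambda>0$ with $\rho'>1$ (cf. Section 5). The argument in [3] holds the already updated entries fixed when differentiating with respect to the old iterate, although they depend on it.

## 4 Infinite horizon without decay

The same argument applies to $\lambda=0$, $T=\infty$. For this case, [3] replaces (A2) and (A3) by an integral condition, of which we need the following part:

- **(A4)** There is $K>0$ such that, for all $j$, $\boldsymbol y$, and $\xi$,

$$\int_{I_j}t\,\mathrm e^{-rt}\,\|\mathrm D^2z(\boldsymbol\phi(t;t_j,\boldsymbol y,\xi))\|\,dt\le K .$$

**Theorem 4.1** *Let $T=\infty$, assume (A1) with $\lambda=0$ and (A4), and put $\bar\tau:=\max_{k<N}\tau_k$. Then Proposition 2.1 remains true, and Algorithm 1.1 satisfies (1.4) with the factor*

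$$\rho_1:=\frac{c^2\|\boldsymbol a\|^2KN\bar\tau}{\alpha\min_k\omega_k}.$$

*If $\rho_1\le1$, so does Algorithm 1.2.*

**Proof** We first check that the integrals over $I_N$ exist. A function $\boldsymbol\psi=\boldsymbol\phi(\cdot\,;t_N,\boldsymbol y,\xi)$ satisfies $\|\dot{\boldsymbol\psi}\|\le L:=c\|A\boldsymbol y+\boldsymbol a\xi+\boldsymbol b\|$, and hence

$$\|\mathrm Dz(\boldsymbol\psi(t))\|\le\|\mathrm Dz(\boldsymbol y)\|+L\int_{t_N}^t\|\mathrm D^2z(\boldsymbol\psi(s))\|\,ds .$$

There is a constant $C$ with $\int_s^\infty t\mathrm e^{-rt}dt\le Cs\mathrm e^{-rs}$ for $s\ge t_N>0$. By Fubini's theorem and (A4), $t\mathrm e^{-rt}\|\mathrm Dz(\boldsymbol\psi(t))\|$ is therefore integrable. Repeating the argument with $z$ in place of $\mathrm Dz$ shows that $J$ is finite. Since $\|\boldsymbol h_k(t)\|\le c\|\boldsymbol a\|t$, the integrals in (1.2), (1.3), and (2.3) exist as well.

On a compact interval, the derivative and the difference quotients of a convex function lie between its derivatives at the endpoints. This supplies the majorants for dominated convergence, and the proof of Proposition 2.1 carries over.

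Now put $\xi:=S_k(w)$, $\varepsilon:=|v-w|_\infty$, and

$$H(t):=\int_0^1\big\|\mathrm D^2z\big(\theta\boldsymbol y_{v,\xi}(t)+(1-\theta)\boldsymbol y_{w,\xi}(t)\big)\big\|\,d\theta .$$

On each $I_j$, these convex combinations solve the state equation with a constant control. Thus (A4) gives $\int_{I_j}t\mathrm e^{-rt}H(t)\,dt\le K$. By (1.1),

$$\|\boldsymbol y_{v,\xi}(t)-\boldsymbol y_{w,\xi}(t)\|\,\|\boldsymbol h_k(t)\|\le c^2\|\boldsymbol a\|^2\varepsilon\,t\cdot\begin{cases}0,&t<t_k,\\ t_k,&t\in I_k,\\ \bar\tau,&t\ge t_{k+1}.\end{cases}$$

Hence (2.4) and (2.3) yield

$$\alpha\omega_k|S_k(v)-S_k(w)|\le c^2\|\boldsymbol a\|^2K\big(t_k+(N-k)\bar\tau\big)\varepsilon\le c^2\|\boldsymbol a\|^2KN\bar\tau\,\varepsilon .$$

This gives (3.2) with $\rho_1$ for all $v,w$, and we conclude as in Section 3. #

Because $N\le1+c+\dots+c^{N-1}$, the factor $\rho_1$ does not exceed either constant in [3, Theorem 4.1]. That theorem is thus recovered in full for Algorithm 1.1. For Algorithm 1.2, we retain (A4), which is condition (1.8) of [3], and require $\rho_1\le1$. The statement in [3] dispenses with both.

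## 5 Two examples for the Gauss–Seidel variant

We show that (1.4) can fail for Algorithm 1.2 with the factor (3.3). In both examples,

$$d=1,\qquad \boldsymbol a=1,\qquad \boldsymbol b=\boldsymbol x_0=0,\qquad r=1,\qquad z(x)=x^2/2 .$$

Thus $u^*=0$, and $\kappa=1$ is admissible for every $R$. We shall have $c=1$ and $|u^{(0)}|_\infty=1$, and we write $u:=u^{(1)}$.

**Example 5.1** ($\lambda=0$, $\rho'<1$) Let $A=0$, $\alpha=100$, $t_k=k$, and $N\ge m:=1000$. Then $\rho'<0.02$. Choose $u_k^{(0)}=1$ for $k<m$ and $u_k^{(0)}=-1$ for $k\ge m$. With $X_k:=u_0+\dots+u_{k-1}$, formula (2.3) gives

$$100(1-\mathrm e^{-1})u_k+\int_0^1\mathrm e^{-s}(X_k+su_k)s\,ds+\int_1^{T-k}\mathrm e^{-s}\Big(X_k+\int_k^{k+s}u^{(0)}(\sigma)\,d\sigma\Big)ds=0 .$$

The equations for $k\le m$ form a nonsingular triangular system. As $N\to\infty$, its solution converges to that of

$$\beta u_k+X_k=-\gamma(1-\mathrm e^{k+1-m})\quad(k<m),\qquad \beta u_m+X_m=\gamma,$$

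where $\beta=100+\frac{2\mathrm e-5}{\mathrm e-1}\in(100,101)$ and $\gamma=\frac2{\mathrm e-1}>1.16$. Put $q:=1-1/\beta$, so that $q^m<0.01$. Using $X_0=0$ and $X_{k+1}=X_k+u_k$, we find for the limit system

$$-X_m=\frac\gamma\beta\sum_{j=0}^{m-1}q^j(1-\mathrm e^{-j})\ge\gamma\Big(1-q^m-\frac2\beta\Big)>0.97\,\gamma .$$

Hence $u_m>1.97\,\gamma/\beta>0.022$. For all sufficiently large $N$, we therefore have $|u^{(1)}|_\infty>\rho'$.

**Example 5.2** ($\lambda>0$, $\rho'>1$) Let $A=-1$, $\lambda=1$, $(t_0,\dots,t_3)=(0,\tau,2\tau,1)$, $\alpha=\tau^2$, and $u^{(0)}=(0,0,1)$. Then $\rho'=(1-\mathrm e^{-1})\tau^{-2}$. With

$$B_k:=\alpha\omega_k+\int_{I_k}\mathrm e^{-t}\boldsymbol h_k^2\,dt,\qquad G_{jk}:=\int_0^1\mathrm e^{-t}\boldsymbol h_j\boldsymbol h_k\,dt,$$

the first two update equations read

$$B_0u_0+G_{02}=0,\qquad B_1u_1+G_{01}u_0+G_{12}=0 .$$

As $\tau\to0$, we have $B_k/\tau^3\to4/3$ for $k=0,1$. For these $k$, the functions $\boldsymbol h_k(t)/\tau$ converge boundedly to $\mathrm e^{-t}$ on $(0,1)$, while $\boldsymbol h_2(t)$ converges boundedly to $1-\mathrm e^{-t}$. So $G_{01}/\tau^2$, $G_{02}/\tau$, and $G_{12}/\tau$ have positive limits. It follows that $|u_0|$ is of exact order $\tau^{-2}$ and $|u_1|$ of exact order $\tau^{-3}$. Thus $|u^{(1)}|_\infty>\rho'$ for small $\tau$.

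## 6 Conclusions

The error estimate of [3] for Algorithm 1.1 follows from the monotonicity of the scalar update equation and one integral bound for its residual. The weight $\omega_k$ occurs in both and cancels. Under (A1)–(A3), this gives the factor (3.1), in which $c^2$ replaces $c^{N+2}$ and the first summands of (1.5) and (1.6) are absent.

The same factor is valid for Algorithm 1.2 if it is at most one. The examples refute the general one-step estimate with (3.3). They make no assertion about the eventual convergence of that algorithm.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, Englewood Cliffs, 1989.

[2] L. Bourdin and E. Trélat. Pontryagin maximum principle for optimal sampled-data control problems. arXiv:1512.04797, 2015.

[3] E. Emmrich and H. Schmitt. Numerical treatment of a class of optimal control problems arising in economics. Version of April 11, 2005.

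[4] M. McAsey, L. Mou, and W. Han. Convergence of the forward-backward sweep method in optimal control. *Comput. Optim. Appl.*, 53 (2012), pp. 207–226.

[5] K. D. Smith and F. Bullo. Contractivity of the method of successive approximations for optimal control. arXiv:2209.10046, 2022.
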